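# Supporting Prices for Star-Shaped Preference Mappings Without Convexity or Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large the set of points without a supporting price can be for a star-shaped preference mapping. Neither convexity nor continuity is assumed, but each preferred set is required to lie in the closure of its interior. For a transitive mapping on a separable normed space, the exceptional set is covered by countably many Lipschitz hypersurfaces. For an acyclic mapping on $\mathbb R^d$, $d\ge2$, its largest possible Hausdorff dimension is the growth exponent of an extremal lattice problem. We prove that this exponent lies between $d-1/d$ and $d-10^{-4}(d+1)^{-2}$. If only cycles of length at most $d+1$ are excluded, the set is null but may have dimension $d$. In the transitive case we obtain higher-order multiplier rules and a second welfare theorem outside countably many Lipschitz hypersurfaces.

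**Keywords** Star-shaped preference mappings · Supporting prices · Acyclicity · Hausdorff dimension · Welfare economics

**Mathematics Subject Classification (2010)** 49J53 · 91B15 · 28A78 · 05D05

## 1 Introduction

A general preference mapping assigns to each state $y$ the set $P(y)$ of states preferred to it. Prices enter such a model through a hyperplane that supports $P(y)$ at $y$. Its existence is usually secured by convexity, or by the condition $y\notin\operatorname{conv}P(y)$ of Shafer and Sonnenschein [17].

Michalak and Studniarski [13] work with a weaker property, called star-shapedness: the open segment from $y$ to a preferred state consists of preferred states. They impose no continuity. Star-shapedness is enough for their primal optimality conditions of order $m$, but their multiplier rule and welfare theorem [13, Theorems 3 and 6] require convex preferred sets. This suggests a question. *If an agent with star-shaped preferences is consistent, at how many points can a supporting price fail to exist?*

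In this paper we answer the question for four degrees of consistency. Let $P$ be a star-shaped preference mapping on $\mathbb R^d$, $d\geq2$, with $P(y)\subset\operatorname{cl}\operatorname{int}P(y)$ for all $y$. Let $N(P)$ be the set of points without a supporting price.

- If $P$ is transitive, then $N(P)$ is covered by countably many Lipschitz hypersurfaces, and every Lipschitz hypersurface occurs as some $N(P)$.
- If $P$ is acyclic, the largest possible Hausdorff dimension of $N(P)$ is a number $\omega_d$ satisfying $d-1/d\le\omega_d\le d-10^{-4}(d+1)^{-2}$.
- If $P$ has no cycle of length at most $d+1$, then $N(P)$ is null, but it can have dimension $d$.
- If $P$ has no cycle of length at most $d$, then $N(P)$ can be the whole space.

The second statement is the main result. It shows that the maximal dimension lies strictly between $d-1$ and $d$. We do not determine its exact value.

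The closest earlier results assume continuity. Karamardian [12] showed that a lower semicontinuous, semistrictly quasiconvex function is quasiconvex. Schofield [15, 16] showed that a continuous preference field has local cycles near points at which its directions do not lie in a half-space. His argument uses the preferences at all nearby points. Without continuity, a cycle has to be found inside the exceptional set itself, which may be a fractal. Welfare theorems for nonconvex economies are given, among others, in [1], where prices are marginal and need not be supporting, and in [3], where convexity is assumed along antichains. To our knowledge, the size of $N(P)$ has not been studied.

The acyclic case leads to a combinatorial problem. The multidimensional Szemerédi theorem [8] gives a bound $o(n^d)$ for it, but no smaller exponent. Gowers and Long [10] used acyclicity to improve the exponent in a related problem on sequences of triples, and acyclic sets of another kind are used in [4] to construct corner-free sets. Our upper bound uses a different, entropic argument.

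The paper is organized as follows. Section 2 contains the definitions and Section 3 treats transitive mappings. Section 4 proves the combinatorial bounds, which Section 5 applies to preference mappings. Section 6 gives applications to optimality conditions and welfare economics, and Section 7 contains examples.

## 2 Preliminaries

Let $Y\neq\{0\}$ be a separable real normed space. We write $B(y,r)$ for the open ball, $|\cdot|$ for the Euclidean norm or the cardinality, and $\dim$ for the Hausdorff dimension.

**Definition 1** A mapping $P:Y\rightrightarrows Y$ is a *preference mapping* if $y\notin P(y)$ for all $y$. It is called

(a) *star-shaped* if $\lambda(P(y)-y)\subset P(y)-y$ for all $y$ and all $\lambda\in\,]0,1]$;

(b) *solid* if $P(y)\subset\operatorname{cl}\operatorname{int}P(y)$ for all $y$;

(c) *transitive* if $z\in P(y)$ implies $P(z)\subset P(y)$;

(d) *acyclic* if it has no cycle. A *cycle of length $k$* is a sequence $y_0,\dots,y_k=y_0$ with $y_{j+1}\in P(y_j)$ for all $j<k$.

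*Remark 1* Transitive preference mappings are acyclic. Open sets, and convex sets with interior points, satisfy (b). Empty values are allowed, so preferences may be satiable.

**Definition 2** A *supporting price* at $y$ is a functional $p\in Y^*\setminus\{0\}$ such that $\langle p,z-y\rangle\ge0$ for all $z\in P(y)$. We put

$$Q(y):=\operatorname{int}P(y)-y,\qquad K(y):=\bigcup_{t>0}tQ(y),$$

$$N(P):=\{y:\text{there is no supporting price at }y\},\qquad R(P):=\{y:K(y)\text{ is not convex}\}.$$

The cone $K(y)$ is open and does not contain $0$. If $P$ is star-shaped, then $\lambda Q(y)\subset Q(y)$ for all $\lambda\in\,]0,1]$.

**Proposition 1** *Let $P$ be a solid preference mapping. If $y\in N(P)$, then $0\in\operatorname{conv}Q(y)$. Consequently, $N(P)\subset R(P)$.*

*Proof* If the open convex set $\operatorname{conv}Q(y)$ does not contain $0$, then some $p\ne0$ is positive on it. This $p$ is nonnegative on $\operatorname{cl}Q(y)\supset P(y)-y$, so $y\notin N(P)$. If $K(y)$ is convex, then it contains $\operatorname{conv}Q(y)$ but not $0$. □

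**Definition 3** A *Lipschitz hypersurface* is a set $\{h+f(h)v:h\in H\}$, where $H$ is a closed linear hyperplane, $v\notin H$, and $f:H\to\mathbb R$ is Lipschitz.

The following lemma is a version of a classical fact about contingents (see [14, Chapter IX]).

**Lemma 1** *Let $E\subset Y$ and $B=B(v,r)$ with $v\ne0$. Then the set*

$$E':=\{y\in E:E\cap(y+\lambda B)=\emptyset\text{ for all }\lambda\in\,]0,1]\}$$

*is covered by countably many Lipschitz hypersurfaces.*

*Proof* Choose $v^*\in Y^*$ with $\|v^*\|=1$ and $\langle v^*,v\rangle=\|v\|$, and put $H:=\ker v^*$. Divide $E'$ into countably many parts of diameter at most $\|v\|$.

For $y,z$ in one part, write $z-y=h+tv$ with $h\in H$. Exchanging $y$ and $z$ if necessary, we have $0\le t\le1$. If $\|h\|<rt$, then $z\in y+tB$, which is impossible. Hence $t\le\|h\|/r$. Each part is therefore the graph of a Lipschitz function on a subset of $H$, and such a function has a Lipschitz extension to $H$. □

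## 3 Transitive Preference Mappings

**Theorem 1** (a) *Let $P$ be a transitive, star-shaped and solid preference mapping on $Y$. Then $R(P)$, and hence $N(P)$, is covered by countably many Lipschitz hypersurfaces.*

(b) *Every Lipschitz hypersurface equals $N(P)=R(P)$ for some transitive, star-shaped preference mapping with nonempty open values.*

*Proof* (a) Let $\mathcal B$ be a countable base of $Y\setminus\{0\}$ consisting of open balls. For $B_1,B_2\in\mathcal B$, put

$$E(B_1,B_2):=\{y:B_1\cup B_2\subset Q(y)\}.$$

Let $E'(B_1,B_2)$ be the set given by Lemma 1 for this set and the ball $B_1$. It suffices to show that $K(y)+K(y)\subset K(y)$ whenever $y$ lies in none of the sets $E'(B_1,B_2)$.

Take $u,w\in K(y)$. After multiplying both by a small positive number, we may assume that $u,w\in Q(y)$. Choose first $B_2\in\mathcal B$ and then $B_1\in\mathcal B$ so that

$$w\in B_2\subset Q(y),\qquad u\in B_1\subset Q(y),\qquad w+u-B_1\subset B_2.$$

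Then $y\in E(B_1,B_2)\setminus E'(B_1,B_2)$. Hence there is a point $z=y+\lambda u'\in E(B_1,B_2)$ with $u'\in B_1$ and $\lambda\in\,]0,1]$. Star-shapedness gives $z\in P(y)$ and $z+\lambda B_2\subset P(z)$. By transitivity, the open set $z+\lambda B_2$ lies in $P(y)$. It contains

$$z+\lambda(w+u-u')=y+\lambda(u+w),$$

so $u+w\in K(y)$.

(b) In the notation of Definition 3, let $L$ be a Lipschitz constant of $f$. Put $g(h+tv):=t-f(h)$ and $C:=\{h+tv:t>L\|h\|\}$. Then $C$ is an open convex cone, and $g(y+c)>g(y)$ for $c\in C$. Define

$$P(y):=\begin{cases}y+C&\text{if }g(y)>0,\\ y-C&\text{if }g(y)<0,\\ (y+C)\cup(y-C)&\text{if }g(y)=0.\end{cases}$$

If $g(y)\ge0$ and $z\in y+C$, then $P(z)=z+C\subset y+C$. The other case is symmetric, so $P$ is transitive. Clearly $N(P)=R(P)=g^{-1}(0)$. □

## 4 Acyclic Subsets of a Lattice

Let $d\ge2$ and $D:=d+1$. Fix unit vectors $u_0,\dots,u_d\in\mathbb R^d$ with $\langle u_i,u_j\rangle=-1/d$ for $i\ne j$. They satisfy

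$$\sum_{i=0}^du_i=0,\qquad\sum_{i=0}^d\langle x,u_i\rangle^2=\frac Dd|x|^2\quad(x\in\mathbb R^d).\tag{1}$$

Up to a factor, the first identity is the only linear relation among them. Any $d$ of them form a basis of the lattice $\Lambda:=\mathbb Zu_1+\dots+\mathbb Zu_d$. Put

$$\Lambda_n:=\{k_1u_1+\dots+k_du_d:k_i\in\{0,\dots,n-1\}\}.$$

**Definition 4** For $x,x'\in\Lambda$, we write $x\to x'$ if $x'-x$ is a positive multiple of some $u_i$. A set $A\subset\Lambda$ is *acyclic* if it contains no cycle of this relation. Let $a_d(n)$ be the largest cardinality of an acyclic subset of $\Lambda_n$, and let

$$\omega_d:=\limsup_{n\to\infty}\frac{\log a_d(n)}{\log n}.$$

We use the Shannon entropy $H$ and the mutual information $I$ with natural logarithms (see [5]). We also need two known results.

- *Pinsker's inequality* [5]. If $\nu$ has relative entropy $\kappa$ with respect to $\nu'$ and $|f|\le1$, then $|\int f\,d\nu-\int f\,d\nu'|\le\sqrt{2\kappa}$.
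- *The formula of Guo, Shamai and Verdú* [11]. If $\xi$ is a square integrable random vector, $Z$ is an independent standard Gaussian vector and $W_r:=\sqrt r\,\xi+Z$, then

$$I(\xi;W_1)=\frac12\int_0^1\mathbb E\,|\xi-\mathbb E[\xi\mid W_r]|^2\,dr.\tag{2}$$

**Theorem 2** *Let $\varepsilon_d:=10^{-4}(d+1)^{-2}$. There are constants $c,C>0$, depending only on $d$, such that*

$$c\,n^{d-1/d}\le a_d(n)\le C\,n^{d-\varepsilon_d}\quad\text{for all }n\geq1.$$

*In particular, $d-1/d\le\omega_d\le d-\varepsilon_d$.*

The lower bound comes from a digit construction in the spirit of [10, Proposition 1.12]. For the upper bound, we optimize an entropy functional and compare the optimizer with its conditional distributions, a strategy used in [9] for a different problem. Conditioning on a noisy observation shows that the optimizer is nearly Gaussian along lattice lines. Conditioning on the order supplied by acyclicity then gives a contradiction, unless the optimizer has bounded variance.

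*Proof of the lower bound* In $\mathbb R^d$ consider the hyperplanes

$$H_0:=\{w:w_d=w_1+\dots+w_{d-1}\},\qquad H_j:=\{w:w_j=0\}\quad(1\le j\le d).$$

Any $d$ of them meet only at $0$. For $q\ge1$, choose in each $H_j$ exactly $q^{d-1}$ vectors with entries in $\{0,\dots,dq-1\}$. Put $b:=2dq$, and let $M_j$ be the image of the chosen vectors under $w\mapsto\sum_kw_kb^{k-1}$. This linear map is injective on integer vectors with entries of modulus less than $dq$. Hence $|M_j|=q^{d-1}$, and $0$ is the only number common to any $d$ of the sets $M_j-M_j$.

Let $A:=\{\sum_{j=0}^dx_ju_j:x_j\in M_j\}$. Suppose that $\sum_j(x_j'-x_j)u_j=tu_i$, where $x_j,x_j'\in M_j$. Then the $d$ differences $x_j'-x_j$ with $j\ne i$ are equal, so they vanish, and $x_i'-x_i=t$.

Taking $t=0$ shows that $|A|=q^{d^2-1}$. Taking $t>0$ shows that $\sum_jx_j$ increases along every arrow, so $A$ is acyclic. A translate of $A$ lies in $\Lambda_n$ with $n=2(2dq)^d$. The bound follows because $a_d$ is nondecreasing. □

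*Proof of the upper bound* Let $A\subset\Lambda_n$ be nonempty and acyclic. Put

$$\gamma:=10^{-4}/D,\qquad\theta:=D-d/2-\gamma.$$

Given a probability measure $\mu$ on $A$, let $X$ be a random point with law $\mu$, and let $L_i:=X+\mathbb Ru_i$ be the line through $X$ in direction $u_i$. Define $V(\mu):=\mathbb E|X-\mathbb EX|^2$ and

$$\Phi(\mu):=\sum_{i=0}^dH(X\mid L_i)-\frac12H(X)-\frac\theta2\log(1+V(\mu)).$$

Fix a maximizer $\mu$ of this continuous function, and write $V:=V(\mu)$.

Let $W$ be any random variable defined jointly with $X$, and let $\mu_W$ be the conditional law of $X$ given $W$. We have $\mathbb E\,\Phi(\mu_W)\le\Phi(\mu)$. Together with Jensen's inequality, this gives

$$\sum_iI(X;W\mid L_i)\ge\frac12I(X;W)+\frac\theta2\log\frac{1+V}{1+\mathbb EV(\mu_W)}.\tag{3}$$

The last term is nonnegative, since $\mathbb EV(\mu_W)\le V$.

We claim that $V<4D/\gamma$. In Steps 1–3 we suppose the contrary. Put

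$$\xi:=\sqrt{d/V}\,(X-\mathbb EX),\qquad\xi_i:=\langle\xi,u_i\rangle.$$

By (1), $\sum_i\xi_i=0$ and $\sum_i\mathbb E\xi_i^2=D$. Let $G$ be a standard normal variable independent of $X$, and let $\nu$ be the centered normal law with variance $2$. Define the following functions of $L_i$:

$$m_i:=\mathbb E[\xi_i\mid L_i],\qquad\beta_i:=\mathbb E[(\xi_i-m_i)^+\mid L_i]=\tfrac12\mathbb E[\,|\xi_i-m_i|\mid L_i].$$

Let $\kappa_i$ be the relative entropy, with respect to $\nu$, of the conditional law of $\xi_i-m_i+G$ given $L_i$. Finally, put

$$\Delta_0:=\sum_i\mathbb E\kappa_i,\qquad\Delta_1:=\frac14\sum_i\mathbb Em_i^2,\qquad\Delta:=\Delta_0+\Delta_1.$$

*Step 1: $\Delta<\gamma$.* Take $W:=\xi+Z$, where $Z$ is an independent standard Gaussian vector, and put $J:=\sum_iI(X;W\mid L_i)$. Given $L_i$, only the component of $\xi$ along $u_i$ is random. The conditional differential entropy of $\xi_i+G$ on this line equals

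$$\tfrac12\log(4\pi)+\tfrac14\big(\operatorname{Var}(\xi_i\mid L_i)+1\big)-\kappa_i.$$

Subtract the entropy $\frac12\log(2\pi e)$ of $G$, take expectations and sum over $i$. This gives

$$J=\frac D2\log2-\Delta.\tag{4}$$

Next, apply (2) conditionally on $L_i$. Since conditioning reduces the expected variance,

$$I(X;W\mid L_i)=\frac12\int_0^1\mathbb E\operatorname{Var}(\xi_i\mid W_r,L_i)\,dr\le\frac12\int_0^1\mathbb E\operatorname{Var}(\xi_i\mid W_r)\,dr.$$

Summing and using (1) and (2), we get $I(X;W)\ge(d/D)J$. Moreover,

$$\mathbb EV(\mu_W)\le\frac Vd\,\mathbb E|\xi-W/2|^2=\frac V2.$$

The logarithm in (3) is therefore at least $\log2-1/V$, and

$$\Big(1-\frac d{2D}\Big)J\ge\frac\theta2\Big(\log2-\frac1V\Big).$$

Insert (4), and use $D\big(1-\frac d{2D}\big)=\theta+\gamma$ and $1-\frac d{2D}\ge\frac12$. We obtain

$$\Delta\le\gamma\log2+\frac\theta V\le\gamma\Big(\log2+\frac14\Big)<\gamma.$$

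*Step 2: two consequences of Pinsker's inequality.* We have $\int\cos\,d\nu=e^{-1}$. Since $\cos t\ge1-|t|$, we also have

$$\mathbb E[\cos(\xi_i-m_i+G)\mid L_i]=e^{-1/2}\,\mathbb E[\cos(\xi_i-m_i)\mid L_i]\ge e^{-1/2}(1-2\beta_i).$$

Hence $e^{-1/2}-e^{-1}\le2e^{-1/2}\beta_i+\sqrt{2\kappa_i}\le\sqrt2\,(\beta_i+\sqrt{\kappa_i})$, which yields

$$\beta_i+\sqrt{\kappa_i}\ge\frac16.\tag{5}$$

The conditional law of $\xi_0+G$ given $L_0$ has relative entropy $\kappa_0+m_0^2/4$ with respect to $\nu$. By convexity, its unconditional law has relative entropy at most $\Delta<\gamma$. Suppose that a point of $A$ has mass $q$, and that $\xi_0=a$ at this point. Then

$$e^{-1/2}(2q-1)\le\mathbb E\cos(\xi_0+G-a)\le e^{-1}+\sqrt{2\gamma}.$$

It follows that every point of $A$ has mass less than $5/6$.

*Step 3: use of acyclicity.* Order $A$ linearly so that $x$ precedes $x'$ whenever $x\to x'$. By Step 2, some final segment of this order has mass $\bar\tau\in[1/12,11/12]$. Let $\tau$ be the indicator of the event that $X$ lies in this segment. Put

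$$s:=\operatorname{Var}\tau>\frac1{14},\qquad v_i:=\operatorname{Var}(\tau\mid L_i)\le\frac14,\qquad\mathcal E:=\sum_i\mathbb Ev_i.$$

Apply (3) to a variable $W\in\{-1,1\}$ with $\mathbb E[W\mid X]=\delta(\tau-\bar\tau)$. A variable with values $\pm1$ and mean $t$ has entropy $\log2-t^2/2+O(t^4)$. Therefore

$$I(X;W)=\tfrac12\delta^2s+O(\delta^4),\qquad I(X;W\mid L_i)=\tfrac12\delta^2\,\mathbb Ev_i+O(\delta^4).$$

Letting $\delta\to0$, we get

$$\mathcal E\ge\frac s2>\frac1{28}.\tag{6}$$

On each line $L_i$, the variable $\tau$ is a nondecreasing function of $\zeta:=\xi_i-m_i$. We show that this implies

$$\operatorname{Cov}(\tau,\xi_i\mid L_i)\ge\beta_iv_i.\tag{7}$$

Work conditionally on one line, and let $\sigma$ be the conditional probability of $\tau=1$. We may assume $0<\sigma<1$. There are two cases.

- If $\zeta>0$ wherever $\tau=1$, then the mean of $\zeta$ on $\{\tau=1\}$ is at least its mean on $\{\zeta>0\}$, which is at least $\beta_i$. The covariance is then at least $\sigma\beta_i$.
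- Otherwise $\zeta<0$ wherever $\tau=0$. The symmetric argument shows that the covariance is at least $(1-\sigma)\beta_i$.

Since $v_i=\sigma(1-\sigma)$, both cases give (7).

Now sum (7) over $i$. Using $\sum_i\xi_i=0$, the Cauchy–Schwarz inequality and (6), we find

$$\sum_i\mathbb E[\beta_iv_i]\le\sum_i\mathbb E[(\tau-\bar\tau)(\xi_i-m_i)]=-\sum_i\mathbb E[(\tau-\bar\tau)m_i]\le\sqrt{4sD\Delta_1}\le\sqrt{8D\mathcal E\Delta_1}.$$

Since $v_i^2\le v_i/4$, we also have $\sum_i\mathbb E[v_i\sqrt{\kappa_i}]\le\sqrt{\mathcal E\Delta_0/4}$. Thus (5) gives

$$\frac{\mathcal E}6\le\sqrt{8D\mathcal E\Delta_1}+\sqrt{\mathcal E\Delta_0/4}\le\sqrt{9D\mathcal E\Delta}.$$

By (6), $\Delta\ge\mathcal E/(324D)>1/(9072D)>\gamma$. This contradicts Step 1 and proves the claim.

*Step 4: conclusion.* Below, $C_1$ and $C_2$ depend only on $d$. By Gibbs' inequality and the claim,

$$H(X)\le V+\log\sum_{x\in\Lambda}e^{-|x-\mathbb EX|^2}\le C_1.$$

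Hence $\max\Phi\le DC_1$.

Now evaluate $\Phi$ at the uniform measure on $A$. For this measure $1+V\le(dn)^2$. At most $dn^{d-1}$ lines of direction $u_i$ meet $\Lambda_n$, so $H(X\mid L_i)\ge\log|A|-\log(dn^{d-1})$. Consequently,

$$\big(D-\tfrac12\big)\log|A|\le\big(D(d-1)+\theta\big)\log n+C_2=\big(d(D-\tfrac12)-\gamma\big)\log n+C_2.$$

Since $\gamma/(D-\frac12)\ge\varepsilon_d$, the proof is complete. □

## 5 Acyclic Preference Mappings

In this section $Y=\mathbb R^d$ with $d\ge2$. The next two lemmas pass from preference mappings to the lattice and back.

**Lemma 2** *Let $P$ be a star-shaped and solid preference mapping. Then $N(P)$ is covered by countably many sets $E$ with the following property. After a linear change of coordinates depending on $E$, the diameter of $E$ is at most $1/2$, and there is $\rho>0$ such that, for every $i$,*

$$y\in E,\quad0<t\le1,\quad|z-y-tu_i|<\rho t\quad\Longrightarrow\quad z\in P(y).\tag{8}$$

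*Proof* Let $y\in N(P)$. By Proposition 1 and Carathéodory's theorem, $0=\sum_{i=0}^d\lambda_iw_i$ with $w_i\in Q(y)$ and $\lambda_i\in\,]0,1]$, where points may be repeated. The vectors $v_i:=\lambda_iw_i$ lie in the open set $Q(y)$ and have sum $0$. After a small perturbation preserving these properties, $v_1,\dots,v_d$ are rational and linearly independent.

In the coordinates in which $v_i$ becomes $u_i$, the set $Q(y)$ contains all the balls $B(u_i,\rho)$ for some rational $\rho>0$. Star-shapedness gives (8) at $y$. There are only countably many choices of $(v_1,\dots,v_d,\rho)$. Group the points of $N(P)$ accordingly, and divide each group into countably many sets of small diameter. □

**Lemma 3** *Let $k$ be a positive integer or $\infty$. Let $A_l\subset\Lambda_{n_l}$ be nonempty sets without cycles of length at most $k$, where $n_l\to\infty$ and $\log|A_l|/\log n_l\to\omega$. Then there is a star-shaped preference mapping $P$ with nonempty, bounded, open values and without cycles of length at most $k$, such that $\dim N(P)\ge\omega$.*

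*Proof* The projection of $\Lambda$ along each $u_i$ is a lattice. Hence there is $c\in\,]0,1]$, depending only on $d$, such that every nonzero $w\in\Lambda$ is either a positive multiple of $u_i$ or at distance at least $c$ from the ray $\mathbb R_+u_i$. In particular, $|w|\ge c$.

Fix $A=A_l$ and $n=n_l$. Put $b:=4dn/c$, $\rho:=c/(4dn+4)$, and

$$E_l:=\Big\{\sum_{j\ge1}b^{-j}x_j:x_j\in A\Big\},\qquad\Gamma_l:=\bigcup_{i=0}^d\bigcup_{t>0}tB(u_i,\rho).$$

The compact set $E_l$ lies in the closed ball of radius $1/2$ about $0$. If $y,y'\in E_l$ have the same digits before position $j$, then

$$b^j(y'-y)=x_j'-x_j+e,\qquad|e|\le\frac{dn}{b-1}\le\frac c2.\tag{9}$$

So $E_l$ is a self-similar set with disjoint pieces, and $\dim E_l=\log|A|/\log b$ (see [7, Theorem 9.3]).

Suppose, in addition, that $y'-y\in\Gamma_l$. The left-hand side of (9) has norm at most $dn+1$, so it lies in $tB(u_i,\rho)$ for some $i$ and some $t\le2(dn+1)$. Then $|x_j'-x_j-tu_i|<c$. Hence either $x_j=x_j'$ or $x_j\to x_j'$.

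Now consider a cycle in $E_l$ with steps in $\Gamma_l$, and take the first position at which the digits of its points are not all equal. After repetitions are deleted, these digits form a cycle in $A$ that is no longer than the original one. So $E_l$ contains no such cycle of length at most $k$.

Let $E:=\bigcup_l(E_l+4lu_0)$. This set is closed, and its parts are at mutual distance at least $3$. Define

$$P(y):=\begin{cases}y+(\Gamma_l\cap B(0,1))&\text{if }y\in E_l+4lu_0,\\ \{z:|z-y|<\operatorname{dist}(y,E),\ \langle z-y,u_0\rangle>0\}&\text{if }y\notin E.\end{cases}$$

No step leads from outside $E$ into $E$, or from one part of $E$ to another. Outside $E$, every step increases $\langle\cdot,u_0\rangle$. Thus $P$ has no cycle of length at most $k$.

For $y\notin E$, the vector $u_0$ is a supporting price. For $y\in E$, a supporting price would be nonnegative on every $u_i$, and hence zero by (1). Therefore $N(P)=E$, and $\dim E=\sup_l\dim E_l\ge\omega$. □

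We can now prove the main result.

**Theorem 3** *The maximum of $\dim N(P)$ over all acyclic, star-shaped and solid preference mappings on $\mathbb R^d$, $d\ge2$, equals $\omega_d$, and*

$$d-\frac1d\le\omega_d\le d-\frac1{10^4(d+1)^2}.$$

*It is attained by a mapping with nonempty, bounded, open values.*

*Proof* By Theorem 2 and Lemma 3 with $k=\infty$, it remains to show that $\dim N(P)\le\omega_d$ for every such $P$. Let $E$ and $\rho$ be as in Lemma 2, and fix an integer $k_0>d/\rho$.

For $0<\delta\le1/(2d)$, tile the space by the cells $\delta(x+\Pi)$, $x\in\Lambda$, where

$$\Pi:=\{s_1u_1+\dots+s_du_d:0\le s_i<1\}.$$

Let $A$ be the set of those $x$ whose cell meets $E$, and choose a point $y_x\in E$ in each such cell.

Suppose that $x,x'\in A$ lie in the same coset of $k_0\Lambda$ and that $x\to x'$. Then $x'-x=ku_i$ with $k\ge k_0$. Hence

$$|y_{x'}-y_x-\delta ku_i|\le d\delta<\rho\,\delta k,\qquad\delta k\le\tfrac12+d\delta\le1.$$

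By (8), $y_{x'}\in P(y_x)$. So the intersection of $A$ with each of the $k_0^d$ cosets is acyclic. It follows that $|A|\le k_0^d\,a_d(n)$ with $n=O(1/\delta)$.

The upper box dimension of $E$ is thus at most $\omega_d$. Hausdorff dimension is invariant under linear changes of coordinates and stable under countable unions, so $\dim N(P)\le\omega_d$. □

The next theorem shows that excluding only short cycles does not give this gap in dimension.

**Theorem 4** (a) *If a star-shaped and solid preference mapping on $\mathbb R^d$, $d\geq 2$, has no cycle of length at most $d+1$, then $N(P)$ has Lebesgue measure zero.*

(b) *There is such a mapping with $\dim N(P)=d$.*

(c) *There is a star-shaped preference mapping with open graph and without cycles of length at most $d$, for which $N(P)=\mathbb R^d$.*

*Proof* (a) Let $E$ and $\rho$ be as in Lemma 2, and suppose that $\operatorname{cl}E$ has a density point $y$. For small $t>0$, each of the balls

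$$B\big(y+t(u_1+\dots+u_j),\ \rho t/2\big),\qquad j=0,\dots,d,$$

meets $\operatorname{cl}E$, and so contains a point $y_j\in E$. By (1) and (8), $y_0,\dots,y_d,y_0$ is a cycle. This contradiction shows that $\operatorname{cl}E$ is null.

(b) By Behrend's theorem [2], there is a set $M\subset\{0,\dots,n-1\}$ of size $n^{1-o(1)}$ without nontrivial three-term arithmetic progressions. Put $f(\sum_{i=1}^dk_iu_i):=\sum_{i=1}^dk_i$. Averaging over the integers $s$ with $-n<s<dn$, we find a set $A=\{x\in\Lambda_n:f(x)\in M+s\}$ of size $n^{d-o(1)}$.

In any cycle, the total displacements in the $d+1$ directions are equal. A cycle of length at most $d+1$ therefore consists of one step $tu_i$ in each direction. The two steps that follow $tu_0$ give values $a,a+t,a+2t$ of $f$, which is impossible in $A$. Now apply Lemma 3 with $k=d+1$.

(c) Put $P(y):=y+\bigcup_i\bigcup_{t>0}tB(u_i,1/d)$. By (1), no point has a supporting price. A path of at most $d$ steps omits some index $i$. Then $\langle\cdot,u_i\rangle$ decreases at every step, so the path is not closed. □

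*Remark 2* If the graph of $P$ is open, then $N(P)=\emptyset$ in Theorem 4(a). Indeed, the vectors $v_i$ in the proof of Lemma 2 remain in $Q(z)$ for all $z$ near $y$, so the null set $N(P)$ is open. This recovers, for star-shaped mappings, the conclusion of Schofield's local-cycle argument [15].

## 6 Applications to Optimality Conditions and Welfare Economics

We return to a separable normed space $Y$. Let $X$ be a normed space, $F:X\rightrightarrows Y$, $\bar x\in S\subset X$ and $\bar y\in F(\bar x)$. Following [13], the pair $(\bar x,\bar y)$ is a *strict local minimizer of order $m$* for $F$ over $S$ if $F(\bar x)\cap P(\bar y)=\emptyset$ and, for some $\alpha>0$,

$$\|w-z\|\ge\alpha\|x-\bar x\|^m\tag{10}$$

for all $x\in S\setminus\{\bar x\}$ near $\bar x$, all $w\in F(x)$ and all $z\in P(\bar y)$.

Let $T(S,\bar x)$ be the contingent cone. The derivative $\underline d^mF(\bar x,\bar y)(u)$ consists of those $v$ with the following property: for all $h_n\to0^+$ and $u_n\to u$, there are $v_n\to v$ with $\bar y+h_n^mv_n\in F(\bar x+h_nu_n)$.

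**Theorem 5** *Let $P$ be a transitive, star-shaped and solid preference mapping. Let $(\bar x,\bar y)$ be a strict local minimizer of order $m$ with $P(\bar y)\ne\emptyset$. Suppose that $\bar y$ lies outside the set $R(P)$ of Theorem 1.*

(a) *For every $u\in T(S,\bar x)\setminus\{0\}$ and $v\in\underline d^mF(\bar x,\bar y)(u)$, there is $y^*\in Y^*$ such that $\|y^*\|=1$, $\langle y^*,v\rangle\ge\alpha\|u\|^m$, and*

$$\langle y^*,z-\bar y\rangle\le0\quad\text{for all }z\in P(\bar y).\tag{11}$$

(b) *If the set $C$ of all such vectors $v$ is convex, then some $y^*\ne0$ satisfies* (11) *and is nonnegative on $C$.*

*Proof* Choose $h_n\to0^+$ and $u_n\to u$ with $\bar x+h_nu_n\in S$, and take corresponding $v_n\to v$. For $k\in K(\bar y)$, star-shapedness gives $\bar y+h_n^mk\in P(\bar y)$ for large $n$. By (10), $\|v_n-k\|\ge\alpha\|u_n\|^m$. Hence the nonempty open convex cone $K(\bar y)$ misses the ball $B(v,\alpha\|u\|^m)$.

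Separate $K(\bar y)$ from this ball in case (a), and from $C$ in case (b). If $C$ is empty, separate it from $\{0\}$. The supremum of the separating functional on the cone is $0$, which gives the stated bounds at $v$. Since $P(\bar y)-\bar y\subset\operatorname{cl}K(\bar y)$, it also gives (11). □

For problems with a set constraint, part (b) is the multiplier rule of [13, Corollary 2], without the convexity of $P(\bar y)\cup\{\bar y\}$.

Next, consider an economy with convex production sets $S_1,\dots,S_l\subset Y$ and a convex set $W\subset Y$ of resources. There are $n$ consumers, each with a preference mapping $P_i:Y\rightrightarrows Y$ over his or her own bundles. An allocation $(z,y,w)$ is *feasible* if $y_j\in S_j$, $w\in W$ and $\sum_iz_i=w+\sum_jy_j$. A feasible allocation $(\bar z,\bar y,\bar w)$ is a *local weak Pareto optimum* if, in some neighborhood of it, no feasible allocation satisfies $z_i\in P_i(\bar z_i)$ for all $i$.

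**Theorem 6** *Let each $P_i$ be transitive, star-shaped and solid. Then there are sets $R_i$, each depending only on $P_i$ and covered by countably many Lipschitz hypersurfaces, with the following property. Let $(\bar z,\bar y,\bar w)$ be a local weak Pareto optimum with $\bar z_i\notin R_i$ and $P_i(\bar z_i)\ne\emptyset$ for all $i$. Then there is $p\in Y^*\setminus\{0\}$ such that:*

(i) *$\langle p,z\rangle\ge\langle p,\bar z_i\rangle$ for all $i$ and all $z\in P_i(\bar z_i)$, with strict inequality on $\operatorname{int}P_i(\bar z_i)$;*

(ii) *each $\bar y_j$ maximizes $p$ on $S_j$, and $\bar w$ maximizes $p$ on $W$.*

*Proof* Take $R_i:=R(P_i)$, and let $K_i$ be the cone $K(\bar z_i)$ of consumer $i$. The sets

$$K:=\sum_iK_i,\qquad M:=(W-\bar w)+\sum_j(S_j-\bar y_j)$$

are convex, and $K$ is a nonempty open cone. They are disjoint. Otherwise, multiplying the summands of a common point by a small $\lambda>0$ would give a nearby feasible allocation preferred by every consumer.

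Since $0\in M$, separation gives $p\ne0$ that is nonnegative on $K$ and nonpositive on $M$. The second property implies (ii). Since $0\in\operatorname{cl}K_i$ for every $i$, we have $P_i(\bar z_i)-\bar z_i\subset\operatorname{cl}K_i\subset\operatorname{cl}K$. The first property therefore implies (i). □

*Remark 3* For acyclic preferences, Theorem 3 is a statement about individual demand. If $y\notin N(P)$, then at some nonzero price no bundle in $\operatorname{int}P(y)$ is affordable with the wealth $\langle p,y\rangle$. If $y\in N(P)$, then the conclusion of Theorem 6 fails already for one consumer with endowment $y$ and no production.

## 7 Examples

In all three examples $Y=\mathbb R^2$.

*Example 1* A dealer prefers more of both goods but has a nonconvex capacity constraint. For $y\ge0$, let

$$P(y):=\{z:z_1>y_1,\ z_2>y_2,\ \sqrt{z_1}+\sqrt{z_2}<2\},$$

and let $P(y):=\emptyset$ otherwise. This mapping is transitive and star-shaped, and it has open values. No nonempty value is convex, so [13, Theorems 3 and 6] do not apply. However, $R(P)=\emptyset$, so our theorems apply at every nonsatiated point.

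*Example 2* Davies [6] constructed a plane set $E$ of positive measure such that each $y\in E$ lies on at least two lines meeting $E$ nowhere else. For $y\in E$, let $P(y)$ be the union of two such lines with $y$ removed. Let $P(y):=\emptyset$ otherwise. Then $P$ is star-shaped. It is transitive because $z\in P(y)$ implies $P(z)=\emptyset$. Nevertheless, $N(P)=E$.

*Example 3* Let

$$P(y):=y+\big(\{v:v_2>2v_1>0\}\cup\{v:v_1>2v_2>0\}\big).$$

This mapping is star-shaped and has open graph. It is acyclic, since $y_1+y_2$ increases at each step. Here $N(P)=\emptyset$ and $R(P)=\mathbb R^2$.

Take one consumer, any endowment $\bar w$, and the production set $\mathbb R(1,1)$. Zero production is Pareto optimal. A price as in Theorem 6 would vanish on $(1,1)$, which is an interior point of $\operatorname{conv}K(\bar w)$. So no such price exists.

**Discussion** Example 1 shows that the theorems cover preferred sets that are nonconvex whenever they are nonempty. Example 2 shows that solidity cannot be dropped from the bounds on $N(P)$, even for transitive mappings. Example 3 separates the two consistency conditions. Acyclicity gives an individual supporting price at most points, but it cannot replace transitivity in the welfare theorem.

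## 8 Conclusions

For star-shaped and solid preference mappings, consistency takes the place of convexity outside a small set. In $\mathbb R^d$, the largest dimension of the set without supporting prices is $d-1$ under transitivity, $\omega_d\in\,]d-1,d[$ under acyclicity, and $d$ when only cycles of length at most $d+1$ are excluded. Two questions remain open:

1. What is the exact value of $\omega_d$? We have not determined it even for $d=2$. For large $d$, our bounds place $d-\omega_d$ between the orders $d^{-2}$ and $d^{-1}$.
2. Is there a finite $k$, depending on $d$, such that the absence of cycles of length at most $k$ keeps $\dim N(P)$ bounded away from $d$? By Theorem 4, such a $k$ must exceed $d+1$.
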